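\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{assume}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newenvironment{Proof}[1][Proof]{\noindent{\em #1:\/}}{\hfill$\Box$\par}
\renewcommand{\t}{{\mathsf T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\BG}{\bar{\mathcal G}}

\begin{document}
\title{Cooperative Global Exponential Tracking Control of Multiple Mobile Robots over Switching Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of unicycle robots must follow a leader whose bounded velocities are known to all of them. Each robot senses only a weighted sum of its poses relative to its neighbors. Suppose that the directed sensing graph switches arbitrarily, always contains a spanning tree rooted at the leader, and has edge weights between positive bounds. We show that uniform global exponential tracking of poses and velocities is possible if and only if the leader moves persistently. Any decay rate can then be obtained by linear time-varying feedback of the sensed sum, also for straight and unbounded paths. This feedback uses a common clock and large gains that depend on bounds for the leader and the network. With local memory, exponential tracking is also achieved from asynchronous samples over uniformly jointly connected graphs, and this connectivity is necessary. For a fixed graph, we give a clock-free law that tracks every persistently moving leader $\mathcal K$-exponentially. We also determine exactly which leaders are tracked by the law of Xu, Su, and Cai, whose theorem required a fixed graph, a bounded path, and a persistently exciting angular velocity.
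\end{abstract}

\section{Introduction}
A wheeled robot cannot move sideways. When it follows a leader, it removes a lateral error by making use of the leader's motion. For one robot this is well understood. Global tracking and $\mathcal K$-exponential tracking are obtained under persistence of excitation (PE) conditions on the reference velocities \cite{JN97,PLLN98,JLN01}, and no continuous feedback stabilizes all feasible references \cite{Liz04}. In a network, most robots do not see the leader, and the neighbors they do see have errors of their own.

Existing cooperative designs handle this difficulty in several ways. One is to restrict the graph to a tree \cite{MLP18,MLP20} or to an acyclic graph \cite{HG21}, so that the robots can be analyzed in sequence. Another is to exchange the states of distributed observers \cite{YL16,Miao18}. Time-varying networks were treated in \cite{LJ14} by dynamic feedback linearization, which needs nonzero forward speeds. Among recent results, \cite{KP26} proves $\mathcal K$-exponential docking for one follower behind a leader whose speed is bounded away from zero. Under a similar speed condition, \cite{Bi26} allows switching directed graphs and delays, but every vehicle knows its own reference trajectory.

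The work closest to ours is that of Xu, Su, and Cai \cite{XSC24}. They proved global $\mathcal K$-exponential stability under a static law, without observers, on a general directed graph. They assume that the graph is fixed and contains a spanning tree, that the leader stays in a bounded region, and that its angular velocity is PE. Their law uses absolute positions, and its sampled-data version needs synchronous and sufficiently fast sampling. They name time-varying networks, and leaders with unbounded, straight, or non-PE trajectories, as topics for further study.

This paper addresses those topics. As in \cite{XSC24}, all followers know the leader's velocities. We assume these to be bounded, except in Theorem~\ref{th1}. Our contributions are the following.

First, we treat fixed graphs. Theorem~\ref{th1} gives a necessary and sufficient condition for tracking under the law of \cite{XSC24}, for leaders whose paths grow at most linearly. It contains \cite[Theorems 1 and 2]{XSC24}, admits some unbounded and non-PE leaders, and excludes straight paths. Theorem~\ref{th2} gives a new law, with one sufficiently large gain, that uses only relative poses and tracks every persistently moving leader $\mathcal K$-exponentially.

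Second, we treat graphs that contain a spanning tree at each time but switch arbitrarily. The law of \cite{XSC24} can then diverge. Our main result, Theorem~\ref{th3}, gives a linear time-varying feedback that achieves uniform global \emph{exponential} tracking at any prescribed rate. The overshoot is proportional to the initial error, and the condition on the leader is necessary. The feedback needs a common clock and large gains.

Third, Theorem~\ref{th4} obtains uniform global exponential tracking from asynchronous samples over uniformly jointly connected graphs, using the common clock and local memory. The sampling need not be fast, and the connectivity condition is necessary.

Section~\ref{s2} states the problem and two lemmas. Section~\ref{s3} contains the four theorems, Section~\ref{s4} two examples, and Section~\ref{s5} concluding comments.

\textit{Notations}: The plane is identified with $\mathbb C$, and $\iota$ is the imaginary unit. For real or complex vectors, $\|\cdot\|$ is the maximum norm, and for matrices it is the induced norm. The vector of ones is $\one$. The letter $C$ and the symbol $O(\cdot)$ involve constants that may change from line to line and never depend on time or on the initial state. Differential relations hold almost everywhere.

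\section{Problem Formulation and Preliminaries}\label{s2}
Robot $i$ has position $p_i=x_i+\iota y_i\in\mathbb C$, heading $\theta_i\in\mathbb R$, and dynamics
\begin{equation}\label{model}
\dot p_i=v_ie^{\iota\theta_i},\qquad \dot\theta_i=\omega_i,\qquad i=0,1,\dots,N .
\end{equation}
Robot $0$ is the leader. Its velocity $\nu(t)=[v_0(t),\omega_0(t)]^\t$ is available to all followers. As in \cite{XSC24}, headings are not reduced modulo $2\pi$.

The network is described by measurable weights $a_{ij}(t)\in\{0\}\cup[\underline a,\bar a]$, where $1\le i\le N$, $0\le j\le N$, $a_{ii}=0$, and $\underline a>0$. The graph $\BG(t)$ has the edge $(j,i)$ when $a_{ij}(t)>0$. We call a graph \emph{rooted} if it contains a directed spanning tree with root $0$. Let $H(t)\in\mathbb R^{N\times N}$ have entries $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $j\ne i$. Define the errors
\[
z_i=p_i-p_0,\qquad \bar\theta_i=\theta_i-\theta_0,\qquad E=\|z\|+\|\bar\theta\| .
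\]
Follower $i$ measures, in its own frame, the virtual errors
\begin{equation}\label{meas}
\begin{aligned}
\eta_i&=e_{x_i}+\iota e_{y_i}=e^{-\iota\theta_i}\sum_{j=0}^Na_{ij}(p_i-p_j)=e^{-\iota\theta_i}(Hz)_i,\\
e_{\theta_i}&=\sum_{j=0}^Na_{ij}(\theta_i-\theta_j)=(H\bar\theta)_i .
\end{aligned}
\end{equation}

\begin{Problem}\label{prob}
Find a law based on $\nu$ and \eqref{meas}, and constants $M,\lambda>0$, such that for all $t\ge t_0\ge0$ and all initial poses,
\begin{equation}\label{goal}
E(t)+\max_i\big(|v_i(t)-v_0(t)|+|\omega_i(t)-\omega_0(t)|\big)\le M E(t_0)e^{-\lambda(t-t_0)} .
\end{equation}
\end{Problem}
If $ME(t_0)$ is replaced by a class $\mathcal K$ function of $E(t_0)$, we speak of \emph{global $\mathcal K$-exponential tracking}. We use the following assumptions.

\begin{assume}\label{a1}
The velocity $\nu$ is measurable, and $\|\nu(t)\|\le\bar\nu$ for all $t\ge0$.
\end{assume}
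\begin{assume}\label{a2}
The leader \emph{moves persistently}: there are $T,\mu>0$ such that
\[
\max_{0\le\tau\le T}\Big\|\int_t^{t+\tau}\nu\Big\|\ge\mu\qquad\text{for all } t\ge0 .
\]
\end{assume}
\begin{assume}\label{a3}
The graph $\BG(t)$ is rooted for almost every $t$.
\end{assume}

\begin{Remark}\label{r1}
Suppose that one component of $\nu$ is Lipschitz and PE. Then every sufficiently long window contains an interval of fixed length on which that component has constant sign and is bounded away from zero. Hence Assumption~\ref{a2} holds. In particular, it is weaker than \cite[Assumption 2]{XSC24}. Assumption~\ref{a1} bounds the leader's speed, whereas \cite{XSC24} bounds its position. Assumption~\ref{a3} requires no dwell time.
\end{Remark}

The position error satisfies
\begin{equation}\label{zdot}
\dot z_i=v_0(e^{\iota\theta_i}-e^{\iota\theta_0})+(v_i-v_0)e^{\iota\theta_i}.
\end{equation}
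In the leader's frame, with $\bar x_i+\iota\bar y_i=e^{-\iota\theta_0}z_i$, the error model is
\begin{equation}\label{err}
\dot{\bar x}_i=\omega_0\bar y_i+v_i\cos\bar\theta_i-v_0,\qquad
\dot{\bar y}_i=-\omega_0\bar x_i+v_i\sin\bar\theta_i,\qquad
\dot{\bar\theta}_i=\omega_i-\omega_0 .
\end{equation}
Under Assumption~\ref{a1}, consider any law whose velocity errors are bounded by a constant times $E$. By \eqref{zdot}, $E$ grows at most exponentially, so solutions exist for all time.

The first lemma is a standard consensus estimate \cite{Mor04}. We prove it because we need constants that are independent of the gain.

\begin{Lemma}\label{l1}
Under Assumption~\ref{a3}, there are $C_0\ge1$ and $\alpha\in(0,1]$, depending only on $N,\underline a,\bar a$, with the following property. For every $k>0$, the transition matrix $\Psi$ of $\dot s=-kH(t)s$ satisfies
\[
\|\Psi(t,t_0)\|\le\min\{1,\,C_0e^{-\alpha k(t-t_0)}\},\qquad t\ge t_0 .
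\]
\end{Lemma}
\begin{Proof}
Rescaling time preserves the hypotheses, so let $k=1$. The matrix $\Psi$ is nonnegative. Put $r=\one-\Psi\one$ and $r_0\equiv1$. Then $\dot r_i=\sum_{j=0}^Na_{ij}(r_j-r_i)$ and $r_i(t_0)=0$ for $i\ge1$. Thus $r\ge0$ and $\|\Psi\|\le1$. The functions $\rho_i=e^{N\bar a(t-t_0)}r_i$ satisfy $\dot\rho_i\ge\sum_ja_{ij}\rho_j\ge0$.

Let $\delta=\min\{1,\underline a/N\}$. Suppose that $m<N$ and that $\rho_j(t_0+m)\ge\delta^m$ on a set $S\ni0$ of $m+1$ nodes. This is true for $m=0$. At almost every time some edge leaves $S$, so $\sum_{i\notin S}\dot\rho_i\ge\underline a\delta^m$ from time $t_0+m$ on. Hence some $i\notin S$ has $\rho_i(t_0+m+1)\ge\delta^{m+1}$. By induction, $\|\Psi(t_0+N,t_0)\|\le1-\delta^Ne^{-N^2\bar a}$, and the lemma follows.
\end{Proof}

Our gains involve the filtered velocity
\[
q(t)=[q_1(t),q_2(t)]^\t=\int_0^te^{-(t-\tau)}\nu(\tau)\,d\tau .
\]
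It does not depend on the followers' states, and each follower can compute it.

\begin{Lemma}\label{l2}
Under Assumptions~\ref{a1} and~\ref{a2}, $\|q\|\le\bar\nu$ and $\|\dot q\|\le2\bar\nu$. Moreover, there are $\mu_0>0$ and a bounded, absolutely continuous function $\varphi$ such that
\begin{equation}\label{exc}
q^\t\nu\ge\mu_0+\dot\varphi .
\end{equation}
The number $\mu_0$ and the bound on $\varphi$ depend only on $\bar\nu,T,\mu$.
\end{Lemma}
\begin{Proof}
The two bounds follow from $\dot q=\nu-q$. Since $\int_t^{t+\tau}\nu=q(t+\tau)-q(t)+\int_t^{t+\tau}q$, the norm of $q$ reaches $m=\mu/(2+T)$ somewhere in $[t,t+T]$. It then stays above $m/2$ for a time $m/(4\bar\nu)\le1$. With $T_1=T+1$, we get $T_1^{-1}\int_t^{t+T_1}q^\t q\ge\mu_0:=m^3/(16\bar\nu T_1)$. Set
\[
\varphi(t)=\tfrac12q^\t(t)q(t)-\frac1{T_1}\int_t^{t+T_1}(t+T_1-\tau)\,q^\t(\tau)q(\tau)\,d\tau .
\]
Then $q^\t\nu-\dot\varphi=T_1^{-1}\int_t^{t+T_1}q^\t q\ge\mu_0$.
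\end{Proof}

If $\nu$ is Lipschitz, one may use $q=\nu$ throughout. Then \eqref{exc} holds with the first term of $\varphi$ omitted and $\mu_0=\mu^2/(TT_1)$, and later constants also depend on the Lipschitz constant.

\section{Main Results}\label{s3}
We consider fixed networks, switching networks, and sampled measurements, in this order.

\subsection{Continuous Feedback Control over a Fixed Network}
In this subsection the weights are constant and the graph is rooted. The off-diagonal entries of $H$ are nonpositive, and its eigenvalues have positive real parts by Lemma~\ref{l1}. For such a matrix there is $D=\diag(d_1,\dots,d_N)>0$ such that $Q=DH+H^\t D$ is positive definite \cite[Theorem 4.25]{Qu09}.

The law of \cite{XSC24}, with $k_v,k_\omega>0$, is
\begin{equation}\label{old}
v_i=v_0-k_v\sum_{j=0}^Na_{ij}(\tilde x_i-\tilde x_j),\qquad
\omega_i=\omega_0-k_\omega e_{\theta_i},\qquad \tilde x_i=\re(e^{-\iota\theta_i}p_i).
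\end{equation}
Its behavior is determined by the function
\[
g(t)=\int_0^1\sin^2\big(\theta_0(t+\tau)-\theta_0(t)\big)\,d\tau\in[0,1].
\]

\begin{Theorem}\label{th1}
Let the graph be fixed and rooted, let $\nu$ be locally integrable, and let $|p_0(t)-p_0(\tau)|\le\bar p\,(1+|t-\tau|)$ for some $\bar p$ and all $t,\tau$. There are $C,\kappa>0$, depending only on $H,k_v,k_\omega,\bar p$, such that under \eqref{old}
\begin{equation}\label{rate}
E(t)\le C\big(1+|p_0(t_0)|\big)E(t_0)\big(1+E(t_0)\big)\exp\Big(-\kappa\int_{t_0}^tg\Big).
\end{equation}
Moreover, $E(t)\to0$ for all initial poses if and only if $\int_0^\infty g=\infty$.
\end{Theorem}
\begin{Proof}
Put $w_i=e^{-\iota\bar\theta_i}p_i-p_0$ and $X=\re(e^{-\iota\theta_0}w)$. Then $X_i=\tilde x_i-\tilde x_0$, $\big||w_i|-|z_i|\big|\le|p_0||\bar\theta_i|$, and
\begin{equation}\label{wdot}
\dot{\bar\theta}=-k_\omega H\bar\theta,\qquad
\dot w=-k_ve^{\iota\theta_0}HX-\iota\diag(\dot{\bar\theta})(w+p_0\one).
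\end{equation}
We call the equation for $w$ without its last term the \emph{nominal system}. It is linear over $\mathbb R$.

\textit{Step 1: Estimate the nominal system.}
Along a nonzero solution, $V=\sum_id_i|w_i|^2$ satisfies $\dot V=-k_vX^\t QX\le0$. Put $f=-\dot V/V$. For $\zeta\in\mathbb C$ and real $a,b$, we have
\[
|\zeta||\sin(a-b)|\le|\re(e^{-\iota a}\zeta)|+|\re(e^{-\iota b}\zeta)| .
\]
Apply this with $\zeta=w_i(t)$, $a=\theta_0(t+\tau)$, and $b=\theta_0(t)$, where $\tau\in[0,1]$. It gives
\[
\|w(t)\|\,|\sin(\theta_0(t+\tau)-\theta_0(t))|\le\|X(t)\|+\|X(t+\tau)\|+k_v\|H\|\int_t^{t+1}\|X\| .
\]
Square, integrate over $\tau$, and use $\|X(t+\tau)\|^2\le Cf(t+\tau)V(t)$. This yields $g(t)\le C\big(f(t)+\int_t^{t+1}f\big)$. For $t\ge t_0+1$, it follows that $\int_{t_0}^{t-1}g\le2C\ln(V(t_0)/V(t))$. Since $g\le1$ and $V$ is nonincreasing, the nominal transition operator $\Phi$ satisfies
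\[
\|\Phi(t,t_0)\|\le C\exp\Big(-\kappa\int_{t_0}^tg\Big),\qquad t\ge t_0,
\]
for some $\kappa>0$. We may assume $\kappa\le\alpha k_\omega/4$.

\textit{Step 2: Include the heading error.}
Write $E_0=E(t_0)$ and $b=1+|p_0(t_0)|$. By Lemma~\ref{l1} and the growth bound on $p_0$,
\[
(1+|p_0(t)|)\big(\|\bar\theta(t)\|+\|\dot{\bar\theta}(t)\|\big)\le CbE_0e^{-2\kappa(t-t_0)},\qquad
\|\dot{\bar\theta}(t)\|\le CE_0e^{-2\kappa(t-t_0)} .
\]
The term $-\iota\diag(\dot{\bar\theta})w$ does not contribute to $\dot V$. Therefore $\frac{d}{dt}\sqrt V\le C|p_0|\|\dot{\bar\theta}\|$, and so $\|w\|\le CbE_0$. The last term of \eqref{wdot} is then at most $CbE_0(1+E_0)e^{-2\kappa(t-t_0)}$. Since $g\le1$, we have $\|\Phi(t,\tau)\|\le Ce^{\kappa(\tau-t_0)}\exp(-\kappa\int_{t_0}^tg)$. Variation of constants gives \eqref{rate}.

\textit{Step 3: Prove necessity.}
If $\bar\theta(t_0)=0$, then $z=w$ solves the nominal system. It remains to apply the following claim, which is proved in the Appendix.
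\begin{Claim}\label{c1}
If $\int_0^\infty g<\infty$, then some solution of the nominal system does not tend to zero.
\end{Claim}
\end{Proof}

\begin{Remark}
Under the assumptions of \cite{XSC24}, $p_0$ is bounded, so $E$ is equivalent to the error norm used there. The argument of Remark~\ref{r1} gives $\int_{t_0}^tg\ge c(t-t_0)-C$ for some $c>0$. Thus \eqref{rate} contains \cite[Theorems 1 and 2]{XSC24}, with a quadratic overshoot in place of an exponential one. The function $V$ and the cancellation in Step 2 come from \cite{XSC24}. For $N=1$ and $\omega_0>0$, the nominal system is a damped oscillator in the variable $\theta_0$, for which Smith \cite{Smi61} gave an integral criterion. Separate necessary and sufficient conditions for related gradient systems appear in \cite{BO17}.
\end{Remark}

On a straight path $g=0$, so a different law is needed. Let $n_i=n_{x_i}+\iota n_{y_i}=\eta_i/\sqrt{1+|\eta_i|^2}$, and consider
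\begin{equation}\label{law2}
v_i=v_0-n_{x_i},\qquad \omega_i=\omega_0-ke_{\theta_i}-q_1n_{y_i}.
\end{equation}

\begin{Theorem}\label{th2}
Let the graph be fixed and rooted, and let Assumptions~\ref{a1} and~\ref{a2} hold. There is $k^*$, depending only on $H,\bar\nu,T,\mu$, such that \eqref{law2} achieves global $\mathcal K$-exponential tracking for every $k\ge k^*$.
\end{Theorem}
\begin{Proof}
Let $k\ge1$. The constants in Step 1 do not depend on $k$.

\textit{Step 1: Construct a strict Lyapunov function.}
Put $s=ke_\theta+q_1n_y$, so that $\omega_i=\omega_0-s_i$. Also put
\[
A=\|n_x\|+\|s\|,\qquad B=\|n_y\|,\qquad G=(A+B)(A+B/k).
\]
Since $H$ is invertible, $\|\bar\theta\|\le C(A+B)/k$. Differentiating \eqref{meas} gives $\dot\eta_i=-\iota\omega_i\eta_i+f_i$, where
\[
f_i=\sum_{j=0}^Na_{ij}\big(v_i-v_je^{\iota(\theta_j-\theta_i)}\big)
=-(Hn_x)_i+\iota v_0e_{\theta_i}+O\big(\|\bar\theta\|^2+\|\bar\theta\|\|n_x\|\big).
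\]
Since $|v_j|\le\bar\nu+1$, we also have $\|f\|\le C(\|n_x\|+\|\bar\theta\|)\le C(A+B/k)$. The map $\eta_i\mapsto n_i$ is $1$-Lipschitz, commutes with rotations, and has $|n_i|\le1$. Hence
\[
\dot n_x=\omega_0n_y+O(A+B/k),\qquad \dot n_y=O(A+B/k),\qquad \dot s=-kHs+O(A+B).
\]
Let $V=\sum_id_iV_i$ with $V_i=\sqrt{1+|\eta_i|^2}-1$. Then $\dot V=\sum_id_i\re(\overline{n_i}f_i)$. Using $e_\theta=(s-q_1n_y)/k$, we obtain
\begin{align*}
\dot V&=-\tfrac12n_x^\t Qn_x-k^{-1}q_1v_0\,n_y^\t Dn_y+O(G/k),\\
\tfrac{d}{dt}\big[(\varphi n_y-q_2n_x)^\t Dn_y\big]&=(\dot\varphi-q_2\omega_0)\,n_y^\t Dn_y+O(G),\\
\tfrac{d}{dt}\big[s^\t Ds\big]&=-k\,s^\t Qs+O(G).
\end{align*}
Define
\[
\Omega=V+k^{-1}\big[(\varphi n_y-q_2n_x)^\t Dn_y+s^\t Ds\big].
\]
By \eqref{exc}, there is $c>0$ such that $\dot\Omega\le-cA^2-cB^2/k+CG/k$. Young's inequality gives $CG/k\le\frac c2A^2+C'(A^2/k+B^2/k^2)$. Thus, for large $k$,
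\[
\dot\Omega\le-\frac{c}{4k}(A^2+B^2).
\]
We have $V_i/(1+V_i)\le|n_i|^2\le2V_i$. Hence, again for large $k$, $V/2\le\Omega-s^\t Ds/k\le3V/2$.

\textit{Step 2: Derive the rate.}
Fix such a $k$. The last three inequalities give $\dot\Omega\le-2\lambda\Omega/(1+\Omega)$ for some $\lambda>0$. Integration yields
\[
\Omega(t)\le\Omega(t_0)e^{\Omega(t_0)}e^{-2\lambda(t-t_0)} .
\]
Finally, $\Omega\le CE^2$. Since $|\eta_i|^2=V_i(2+V_i)$, we also have $E^2\le C\Omega(1+\Omega)$. The velocity errors are at most $CE$, and the theorem follows.
\end{Proof}

\begin{Remark}
The normalization in \eqref{law2} follows the single-robot design of \cite{JLN01}. The cross term and the function $\varphi$ follow the strictification method of \cite{MM09}, which is also used in \cite{XSC24}. Unlike \eqref{old}, the law feeds position errors back to the headings, so the closed loop is not a cascade. It needs no absolute poses, but it does need a gain condition.
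\end{Remark}

\subsection{Exponential Convergence over Switching Networks}
Under switching, the preceding Lyapunov functions are no longer available, and \eqref{old} can diverge (Section~\ref{s4}). We combine a locally stabilizing feedback with short periodic pulses. The pulses shrink large errors by a large factor and enlarge small errors by a much smaller factor.

Choose $c,k,P>0$ and $L\ge1$, and let $\ell=e^{-L}$. Each period $[m(P+2\ell),(m+1)(P+2\ell))$ is split into three consecutive parts, on which
\begin{subequations}\label{law3}
\begin{align}
v_i&=v_0-L\ell^{-1}e_{x_i}, & \omega_i&=\omega_0-L\ell^{-2}e_{y_i}, &&\text{for a time }\ell,\label{ph1}\\
v_i&=v_0, & \omega_i&=\omega_0-\ell^{-2}e_{\theta_i}, &&\text{for a time }\ell,\label{ph2}\\
v_i&=v_0-k(e_{x_i}-cq_2e_{y_i}), & \omega_i&=\omega_0-k(e_{\theta_i}+cq_1e_{y_i}), &&\text{for a time }P.\label{ph3}
\end{align}
\end{subequations}
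This is a linear feedback of the current measurement \eqref{meas}, with bounded, piecewise continuous gains that do not depend on the state.

\begin{Theorem}\label{th3}
Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a2} and~\ref{a3}, for every $\lambda>0$ there are $c,k,P,L,M$ such that \eqref{law3} achieves \eqref{goal}. These numbers depend only on $\lambda,N,\underline a,\bar a,\bar\nu,T,\mu$.
\item[(ii)] Suppose that, for some $M,\lambda>0$, every initial time and state admit inputs satisfying \eqref{goal}, whether distributed or not. Then Assumption~\ref{a2} holds.
\end{enumerate}
\end{Theorem}
\begin{Proof}
Steps 1--3 prove (i), and Step 4 proves (ii).

\textit{Step 1: Show that \eqref{ph3} is locally exponentially stabilizing.}
By \eqref{meas}, $\eta_i=e^{-\iota\bar\theta_i}(H(\bar x+\iota\bar y))_i$. Hence the linearization of \eqref{err} under \eqref{ph3} is
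\[
\dot{\bar x}=\omega_0\bar y-kH(\bar x-cq_2\bar y),\qquad
\dot{\bar y}=v_0\bar\theta-\omega_0\bar x,\qquad
\dot{\bar\theta}=-kH(\bar\theta+cq_1\bar y).
\]
Take $c=4\lambda/\mu_0$, and put $s_1=\bar\theta+cq_1\bar y$, $s_2=\bar x-cq_2\bar y$, and $s=[s_1^\t,s_2^\t]^\t$. Then
\[
\dot{\bar y}=-c\,(q^\t\nu)\,\bar y+v_0s_1-\omega_0s_2,\qquad
\dot s=-k\diag(H,H)s+O(\|s\|+\|\bar y\|),
\]
where the constant does not depend on $k$. The coefficient of $\bar y$ in the first equation is a scalar and does not involve the graph. By \eqref{exc}, $\exp(-c\int_\tau^tq^\t\nu)\le Ce^{-4\lambda(t-\tau)}$.

Let $S$ and $Y$ be the maxima of $e^{3\lambda(\tau-t_0)}\|s(\tau)\|$ and $e^{3\lambda(\tau-t_0)}\|\bar y(\tau)\|$ over $\tau\in[t_0,t]$. For $\alpha k>3\lambda$, variation of constants and Lemma~\ref{l1} give
\[
Y\le C\big(\|\bar y(t_0)\|+S\big),\qquad S\le C_0\|s(t_0)\|+\frac{C}{\alpha k-3\lambda}(S+Y).
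\]
For large $k$, these imply $S+Y\le C(\|s(t_0)\|+\|\bar y(t_0)\|)$. Fix such a $k$. The linearization then decays uniformly at rate $3\lambda$.

The terms omitted from the linearization are $O(E^2)$, uniformly in time. By Gronwall's inequality, there are $r>0$ and $M_1\ge2$ such that under \eqref{ph3}
\begin{equation}\label{loc}
E(t_0)\le r\quad\Longrightarrow\quad E(t)\le M_1e^{-2\lambda(t-t_0)}E(t_0).
\end{equation}
By \eqref{zdot}, there is also $\Lambda>0$ such that every solution under \eqref{ph3} satisfies
\begin{equation}\label{glob}
E(t)\le e^{\Lambda(t-t_0)}E(t_0).
\end{equation}
The numbers $r,M_1,\Lambda$ do not depend on $L$ or $P$.

\textit{Step 2: Estimate the effect of the pulses.}
Let $E_0,E_2,E_3$ be the values of $E$ at the start of a period, at the end of \eqref{ph2}, and at the end of the period. The next claim is proved in the Appendix.
\begin{Claim}\label{c2}
There is $C_1$, depending only on $N,\underline a,\bar a,\bar\nu$, such that for all $L\ge1$ and all initial poses,
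\begin{equation}\label{pulse}
E_2\le e^{C_1\sqrt L}\min\big\{E_0,\ e^{-\alpha L}(1+E_0)\big\}.
\end{equation}
\end{Claim}

\textit{Step 3: Show that every period contracts the error.}
Set $P=\alpha L/(\Lambda+2\lambda)$. Since $P$ is proportional to $L$, we can fix $L$ so large that
\[
2e^{C_1\sqrt L-\alpha L}\le r,\qquad M_1e^{C_1\sqrt L-2\lambda P}\le e^{-\lambda(P+2\ell)} .
\]

Case 1: $E_2\le r$. By \eqref{loc} and \eqref{pulse}, $E_3\le M_1e^{C_1\sqrt L-2\lambda P}E_0$.

Case 2: $E_2>r$. Then $E_0>1$, since otherwise \eqref{pulse} would give $E_2\le r$. By \eqref{glob} and \eqref{pulse},
\[
E_3\le2e^{\Lambda P+C_1\sqrt L-\alpha L}E_0=2e^{C_1\sqrt L-2\lambda P}E_0 .
\]

In both cases, $E_3\le e^{-\lambda(P+2\ell)}E_0$. The gains are bounded, so $E$ grows by at most a constant factor over any part of a period, and the velocity errors are at most $CE$. This proves \eqref{goal} for every $t_0$.

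\textit{Step 4: Prove necessity.}
Choose $T$ with $Me^{-\lambda T}\le1/2$. Start at any $t_0$ with $\bar y_1=\epsilon\in(0,1]$ and all other errors zero. By \eqref{goal} and \eqref{err}, the quantities $\bar x_1,\bar\theta_1,\dot{\bar x}_1,\dot{\bar\theta}_1$ are $O(\epsilon)$, and
\[
\dot{\bar y}_1=v_0\bar\theta_1-\omega_0\bar x_1+O(\epsilon^2).
\]
Integrating by parts over $[t_0,t_0+T]$ gives
\[
\frac\epsilon2\le|\bar y_1(t_0+T)-\bar y_1(t_0)|\le C\epsilon\max_{0\le\tau\le T}\Big\|\int_{t_0}^{t_0+\tau}\nu\Big\|+C\epsilon^2,
\]
with $C$ independent of $t_0$ and $\epsilon$. Divide by $\epsilon$ and let $\epsilon\to0$. Assumption~\ref{a2} holds with $\mu=1/(2C)$.
\end{Proof}

\begin{Remark}
Step 1 is a singular perturbation argument. The pulse \eqref{ph1} steers a point at distance $\ell$ ahead of each robot, which is the hand position of \cite{LBY03}. Combining a local and a global controller is also a classical idea \cite{Pri01}. Here no robot can tell whether the error of the network is small, so the change between the controllers is made by the clock. This works because the loss $e^{C_1\sqrt L}$ in \eqref{pulse} is subexponential in $L$.
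\end{Remark}

\begin{Remark}
Theorem~\ref{th3} is a solvability result. The pulse gains and the constant $M$ given by the proof are very large, and we have not tried to reduce them. The inputs grow with the initial error. This is unavoidable under \eqref{goal}, because bounded speeds reduce a distance at most linearly in time.
\end{Remark}

\subsection{Sampled-Data Feedback Control over Jointly Connected Networks}
Suppose now that follower $i$ obtains \eqref{meas} only at the instants of its own set $\mathcal T_i$. Distinct instants of $\mathcal T_i$ are at least $T_0>0$ apart. The \emph{sampled graph} of an interval $J$ has the edge $(j,i)$ if $a_{ij}(t)>0$ for some $t\in\mathcal T_i\cap J$. We replace Assumption~\ref{a3} by uniform joint connectivity.

\begin{assume}\label{a4}
There is $T_g>0$ such that the sampled graph of $[t,t+T_g)$ is rooted for every $t\ge0$.
\end{assume}

Let $\gamma=1/(2N\bar a\lceil T_g/T_0\rceil)$, $R\ge1$, and $t_m=m(T_g+R)$. Follower $i$ stores $(\chi_i,\psi_i)\in\mathbb C\times\mathbb R$. These variables are reset to zero at each $t_m$, and between jumps they obey
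\begin{equation}\label{mem}
\dot\chi_i=-\iota\omega_i\chi_i+v_i-v_0e^{-\iota\psi_i},\qquad \dot\psi_i=\omega_i-\omega_0 .
\end{equation}
Each round $[t_m,t_{m+1})$ has two stages.
\begin{enumerate}
\item[(S1)] On $[t_m,t_m+T_g)$, the follower applies $(v_0,\omega_0)$. At each of its sampling instants, it adds $\gamma(\eta_i,e_{\theta_i})$ to $(\chi_i,\psi_i)$.
\item[(S2)] On $[t_m+T_g,t_{m+1})$, it applies \eqref{law3} with $(\chi_i,\psi_i)$ in place of $(\eta_i,e_{\theta_i})$. The gains are those of Theorem~\ref{th3} for one follower, $a_{10}=1$, and $\lambda=1$.
\end{enumerate}
From $t_0$ until the first round begins, the follower applies $(v_0,\omega_0)$. (Here $t_0$ still denotes the initial time, and rounds are indexed by $m\ge1$.) The stored variables are never transmitted.

\begin{Theorem}\label{th4}
Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a2} and~\ref{a4}, the law (S1)--(S2) achieves \eqref{goal} for all sufficiently large $R$. The threshold for $R$ depends only on $N,\underline a,\bar a,\bar\nu,T,\mu,T_0,T_g$. The constants $M,\lambda$ depend only on these numbers and $R$.
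\item[(ii)] Suppose that \eqref{goal} is achieved by a law in which the input of each follower at time $t$ is determined by $t_0$, $t$, $\nu$, and its own samples from $[t_0,t]$. Then Assumptions~\ref{a2} and~\ref{a4} hold.
\end{enumerate}
\end{Theorem}
\begin{Proof}
The constants in Steps 1 and 2 do not depend on $R$.

\textit{Step 1: Describe one round.}
Put $\hat p_i=p_i-e^{\iota\theta_i}\chi_i$ and $\hat\theta_i=\theta_i-\psi_i$. By \eqref{mem}, between jumps,
\[
\dot{\hat p}_i=v_0e^{\iota\hat\theta_i},\qquad \dot{\hat\theta}_i=\omega_0 .
\]
Thus $(\hat p_i,\hat\theta_i)$ is a virtual robot driven by $\nu$. It starts the round at the pose of follower $i$, and it jumps by $-\gamma((Hz)_i,(H\bar\theta)_i)$ at each sample in (S1).

Write $z^m=z(t_m)$, $\bar\theta^m=\bar\theta(t_m)$, and $E^m=E(t_m)$. Let the $i$th row of $H_m$ be the sum of the $i$th rows of $H(t)$ over $t\in\mathcal T_i\cap[t_m,t_m+T_g)$, and let $W_m=I-\gamma H_m$. By the choice of $\gamma$, we have $\gamma\|H_m\|\le1$.

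During (S1), $\bar\theta$ is constant and $\|z-z^m\|\le\bar\nu T_g\|\bar\theta^m\|$. Throughout the round, $|\hat\theta_i-\theta_0|\le2\|\bar\theta^m\|$. Therefore, at the end of the round,
\[
\hat\theta-\theta_0\one=W_m\bar\theta^m,\qquad \hat p-p_0\one=W_mz^m+O(R\|\bar\theta^m\|).
\]
At the start of (S2), $|\chi_i|+|\psi_i|\le CE^m$. During (S2), $(\chi_i,\psi_i)$ is exactly the measurement \eqref{meas} of a single follower whose leader is the virtual robot. Theorem~\ref{th3} gives $|\chi_i|+|\psi_i|\le Ce^{-R}E^m$ at the end of the round. Hence
\begin{equation}\label{round}
\bar\theta^{m+1}=W_m\bar\theta^m+O(e^{-R}E^m),\qquad
z^{m+1}=W_mz^m+O\big(R\|\bar\theta^m\|+e^{-R}E^m\big).
\end{equation}

\textit{Step 2: Show that $N$ rounds contract the error.}
The matrix $W_m$ is nonnegative, its row sums are at most $1$, and its diagonal entries are at least $1/2$. Regard one minus the $i$th row sum as the weight of the edge $(0,i)$. Every edge of the sampled graph then has weight at least $\gamma\underline a$.

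Let $\delta=\min\{1/2,\gamma\underline a\}$. As in Lemma~\ref{l1}, induction on $n\le N$ shows that at least $n$ entries of $\one-W_{m+n-1}\cdots W_m\one$ are at least $\delta^n$. Indeed, the diagonal preserves the entries already reached, and an edge leaving the reached set (including node $0$) adds one more. Thus $\|W_{m+N-1}\cdots W_m\|\le1-\delta^N$.

Put $\xi_m=[(z^m)^\t,R^2(\bar\theta^m)^\t]^\t$. By \eqref{round},
\[
\|\xi_{m+1}-\diag(W_m,W_m)\xi_m\|\le\epsilon_R\|\xi_m\|,\qquad \epsilon_R=C(R^{-1}+R^2e^{-R}).
\]
It follows that $\|\xi_{m+N}\|\le\big((1+\epsilon_R)^N-\delta^N\big)\|\xi_m\|$. The factor is less than $1$ for large $R$.

Fix such an $R$. By Step 1 and Theorem~\ref{th3}, the pose and velocity errors within a round are at most a constant times $E^m$. Before the first round, $E$ grows by at most a constant factor. This proves (i).

\textit{Step 3: Prove necessity.}
Assumption~\ref{a2} follows from Theorem~\ref{th3}(ii). Choose $T_g$ with $Me^{-\lambda T_g}<1$. Suppose that, in the sampled graph of some interval $[t_0,t_0+T_g)$, the set $S$ of followers not reachable from node $0$ is nonempty.

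When the initial error is zero, \eqref{goal} shows that all samples vanish and all followers apply $\nu$. Now translate the initial positions of the robots in $S$ by a common nonzero vector. During the interval, these robots sample only one another. By induction over the sampling instants, their samples remain zero and they apply $\nu$. Hence $E(t_0+T_g)\ge E(t_0)>0$, which contradicts \eqref{goal}.
\end{Proof}

\begin{Remark}
Alternating sensing and maneuvering stages is the stop-and-go idea of \cite{LMA07}, and the product estimate in Step 2 is standard \cite{RB05}. Unlike \cite[Theorem 3]{XSC24}, Theorem~\ref{th4} places no smallness condition on the sampling intervals. Its controller is more complex than the zero-order hold used there.
\end{Remark}

\begin{Remark}
Under joint connectivity, memory cannot simply be dropped. Consider any law that is causal in $\nu$ and makes a follower apply $\nu$ whenever it has no neighbor. Let $N=1$ and $\theta_0\equiv0$. On $[2m,2m+1)$ the edge $(0,1)$ is present and $v_0=0$. On $[2m+1,2m+2)$ the edge is absent and $v_0=\pm1$. All these leaders satisfy Assumption~\ref{a2} with $T=3$ and $\mu=1/2$.

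Suppose that \eqref{goal} holds for all of them with common $M,\lambda$, and start at time $0$ with $z_1=\iota\epsilon$ and $\bar\theta_1=0$. While the leader rests, $|\dot{\bar y}_1|\le M^2\epsilon^2e^{-2\lambda t}$. While it moves, $\bar\theta_1$ is constant and $\dot{\bar y}_1=v_0\sin\bar\theta_1$, so the sign of $v_0$ can be chosen to give $\dot{\bar y}_1\ge0$. Then $\bar y_1\ge\epsilon-M^2\epsilon^2/(2\lambda)$ for all time, which contradicts \eqref{goal} for small $\epsilon$.
\end{Remark}

\section{Examples}\label{s4}
Both examples are worked out analytically; no simulations are reported.

\textit{An unbounded leader with non-PE angular velocity.}
Let $v_0=1$ and $\omega_0=(1+t)^{-\beta}$ with $\beta>0$. Neither of the assumptions on the leader in \cite{XSC24} holds. Since $g/\omega_0^2\to1/3$, Theorem~\ref{th1} shows that \eqref{old} tracks this leader on a fixed rooted graph exactly when $\beta\le1/2$. Assumptions~\ref{a1} and~\ref{a2} hold for every $\beta$, and also for $\omega_0=0$, so the new laws apply in all these cases.

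\textit{Divergence of \eqref{old} under switching.}
Fix any $k_v,k_\omega>0$. Let $N=2$, $p_0=0$, $\theta_0=t$, and $\bar\theta=0$. This leader satisfies the assumptions of \cite{XSC24}. Activate the single edges $(0,1)$, $(1,2)$, $(2,1)$ cyclically, each with weight $K$ and for a time $\pi$. By \eqref{wdot}, the errors obey a linear system of period $3\pi$.

While $(j,i)$ is active, $z_j$ is constant (with $z_0=0$), and $X+\iota Y=e^{-\iota t}(z_i-z_j)$ satisfies
\[
\dot X=-k_vKX+Y,\qquad \dot Y=-X .
\]
As $K\to\infty$, the transition matrix over a time $\pi$ tends to $\diag(0,1)$. Since $e^{\iota t}$ changes sign over this time, the limiting update is $\re z_i\mapsto\re z_j$ and $\im z_i\mapsto2\im z_j-\im z_i$. Over a full period, the limiting map of the imaginary parts is
\[
\im z\mapsto-\begin{bmatrix}3&2\\2&1\end{bmatrix}\im z,
\]
which has spectral radius $2+\sqrt5$. So the monodromy matrix has spectral radius greater than $1$ for large $K$. By continuity, this remains true after adding permanent edges $(0,1)$ and $(0,2)$ of small weight. The graph is then rooted at all times, yet \eqref{old} has exponentially diverging solutions. Theorem~\ref{th3} applies to the same network and leader.

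\section{Conclusions}\label{s5}
For leaders with known bounded velocities, persistent motion is necessary and sufficient for uniform global exponential tracking of poses and velocities over switching rooted graphs. With sampled relative measurements and local memory, the exact conditions are persistent motion and uniform joint connectivity. Both constructions use a common clock and gains that depend on global bounds. For fixed graphs, we obtained a clock-free law and an exact convergence criterion for the law of \cite{XSC24}. We do not know whether a clock-free static law can track every persistently moving leader globally under arbitrary switching.

\appendix
\begin{Proof}[Proof of Claim~\ref{c1}]
The matrix $N\bar aI-H$ is nonnegative. By the Perron--Frobenius theorem, $H$ has a real eigenvalue $\lambda_1$ with a real eigenvector $u$, and $\lambda_1>0$ by Lemma~\ref{l1}. Put $\kappa_1=k_v\lambda_1$. Then $w=\iota\varrho e^{\iota\psi}u$ solves the nominal system provided that
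\[
\dot\varrho=-\kappa_1\varrho\sin^2\Delta,\qquad \dot\psi=\tfrac12\kappa_1S,\qquad \Delta=\theta_0-\psi,\quad S=\sin2\Delta .
\]
It suffices to find a solution $\psi$ on some half-line with $\int\sin^2\Delta<\infty$. The corresponding $w$ does not tend to zero, and it extends backward in time by linearity.

Let $\zeta=e^{2\iota\theta_0}$, $\xi=e^{2\iota\psi}$, and $m(t)=\int_0^16\tau(1-\tau)\zeta(t+\tau)\,d\tau$. We have
\[
m-\zeta=\int_0^16\tau(1-\tau)\big[\zeta(t+\tau)-\zeta(t)\big]d\tau,\qquad
\dot m=-\int_0^16(1-2\tau)\big[\zeta(t+\tau)-\zeta(t)\big]d\tau .
\]
Both are bounded in modulus by $\epsilon:=12\sqrt g$. Since $\dot\xi=\iota\kappa_1S\xi$, we get $\re[\overline{(\xi-\zeta)}\,\dot\xi]=-\kappa_1S^2$. Hence $F=|\xi-m|^2$ satisfies
\[
\dot F\le-2\kappa_1S^2+2\kappa_1\epsilon|S|+2\epsilon\sqrt F .
\]

Suppose that $F\le1/4$. Then $\sqrt F\le\epsilon+2|S|$. This is trivial if $\epsilon\ge1/2$. Otherwise $2|\sin\Delta|=|\zeta-\xi|\le1$, so $|S|=|\zeta-\xi||\cos\Delta|\ge|\zeta-\xi|/2$, and the inequality follows from the triangle inequality. By Young's inequality, there is $C_2$ such that
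\[
\dot F\le-\frac{\kappa_1}{16}F+C_2g\qquad\text{while } F\le1/4 .
\]
Since $g$ is integrable, there is $t_*$ with $144g(t_*)+C_2\int_{t_*}^\infty g<1/4$. Take $\psi(t_*)=\theta_0(t_*)$. Then $F<1/4$ on $[t_*,\infty)$, and $F$ is integrable. So is $\sin^2\Delta\le(F+\epsilon^2)/2$.
\end{Proof}

\medskip
\begin{Proof}[Proof of Claim~\ref{c2}]
All constants depend only on $N,\underline a,\bar a,\bar\nu$. Since $L\ge1$, constant factors and powers of $L$ can be absorbed into $e^{C\sqrt L}$ by enlarging $C$.

\textit{Step 1: A global bound for \eqref{ph1}.}
Let $\sigma\in[0,1]$ be the elapsed time divided by $\ell$, and let a prime denote $d/d\sigma$. Put $Z=z/\ell$ and $b_i=e^{\iota\theta_i}-e^{\iota\theta_0}$. By \eqref{zdot} and \eqref{ph1},
\[
Z_i'=v_0b_i-Le^{\iota\theta_i}\re\big[e^{-\iota\theta_i}(HZ)_i\big],\qquad
\bar\theta_i'=-L\im\big[e^{-\iota\theta_i}(HZ)_i\big],\qquad
b_i'=\iota\ell\omega_0b_i+\iota\bar\theta_i'e^{\iota\theta_i}.
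\]
Thus $\Gamma=Z+b$ satisfies
\[
\Gamma'=-LH\Gamma+\big(LH+(v_0+\iota\ell\omega_0)I\big)b .
\]
Since $\|b\|\le2$, the last term is $O(L)$. Lemma~\ref{l1}, applied in the time $\sigma$, gives
\begin{equation}\label{A1}
\|Z(\sigma)\|\le C_0e^{-\alpha L\sigma}\|Z(0)\|+C .
\end{equation}

\textit{Step 2: A proportional bound for \eqref{ph1}.}
Let $X+\iota Y=e^{-\iota\theta_0}Z$ and $U=\|X\|+\|Y\|+L^{-1/2}\|\bar\theta\|$. We have $v_i-v_0=-L(HX)_i+O(L\|\bar\theta\|\|Z\|)$. With $J=\|Z\|+\|\bar\theta\|+L\|\bar\theta\|\|Z\|$, equation \eqref{err} gives
\[
X'=-LHX+O(J),\qquad Y'=O(J),\qquad \bar\theta'=O(L\|Z\|).
\]
While $U\le1/L$, we have $L\|\bar\theta\|\le\sqrt L$, and so $J\le3\sqrt L\,U$. The transition matrix of $-LH$ has norm at most $1$. Therefore, as long as $U\le1/L$,
\[
U(\sigma)\le U(0)+C_3\sqrt L\int_0^\sigma U
\]
for some constant $C_3$.

If $U(0)<L^{-1}e^{-C_3\sqrt L}$, Gronwall's inequality gives $U(\sigma)\le e^{C_3\sqrt L}U(0)<1/L$ on all of $[0,1]$. Otherwise $1\le Le^{C_3\sqrt L}U(0)$, and this bounds the additive constant in \eqref{A1}. In either case, $\|Z(\sigma)\|\le e^{C\sqrt L}U(0)$ on $[0,1]$. Integrating $\bar\theta'=O(L\|Z\|)$ gives a bound of the same form for $\|\bar\theta(\sigma)\|$.

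Let $z^1,\bar\theta^1$ be the errors at the end of \eqref{ph1}. Since $\ell U(0)\le2E_0$ and $\ell\le e^{-\alpha L}$, the last bounds and \eqref{A1} give
\begin{equation}\label{A2}
\|z^1\|+\ell\|\bar\theta^1\|\le e^{C\sqrt L}E_0,\qquad \|z^1\|\le Ce^{-\alpha L}(1+E_0).
\end{equation}

\textit{Step 3: The pulse \eqref{ph2}.}
After a time $\tau\le\ell$ in this part, Lemma~\ref{l1} gives $\|\bar\theta\|\le C_0e^{-\alpha\tau/\ell^2}\|\bar\theta^1\|$. The final heading error is thus at most $C_0e^{-\alpha/\ell}\|\bar\theta^1\|\le C\ell^2\|\bar\theta^1\|$. By \eqref{zdot}, $z$ changes by at most $\bar\nu\int\|\bar\theta\|\le C\ell^2\|\bar\theta^1\|$. Hence
\[
E_2\le\|z^1\|+C\ell^2\|\bar\theta^1\|\le\|z^1\|+C\ell e^{C\sqrt L}E_0 .
\]
Inserting each of the two bounds on $\|z^1\|$ from \eqref{A2}, and using $\ell\le e^{-\alpha L}$, proves \eqref{pulse}.
\end{Proof}

\end{document}
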